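# Duality of Gaussian distributions on classical symmetric spaces and its breakdown at logarithmic coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian distributions on the ten classical families of compact symmetric spaces, as the rank $N$ grows and the root multiplicities stay fixed. Duality suggests that their partition functions should follow from those of the non-compact dual spaces by the substitution $\sigma^2\mapsto-\sigma^2$. We prove this at every fixed 't Hooft parameter $t=N\sigma^2$, with an exponentially small relative error. We then show that the duality ends at an explicit threshold $t_c$ of order $\log N$, within a window of bounded width. Beyond the threshold, for $t\le c\sqrt N$, the logarithm of the ratio of the two partition functions is asymptotically linear in a scaling variable. Its slope is $\pm1/24$ for the two complex families and $\pm1/48$ for the eight real ones, with signs alternating along Bott periodicity. For the unitary group, we describe the transition by a Fredholm determinant. This gives a formula for its partition function whose relative error tends to zero uniformly in $\sigma>0$.

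## 1 Gaussian distributions on dual symmetric spaces

On $\mathbb R^d$, the Gaussian weight of variance $s=\sigma^2$ has integral $(2\pi s)^{d/2}$. On a $d$-dimensional Riemannian symmetric space $M$, the effect of curvature on this integral is measured by the **reduced partition function**

$$\widehat Z_M(s)=\frac{Z_M(\sigma)}{(2\pi s)^{d/2}},\qquad Z_M(\sigma)=\int_M\exp\Big(-\frac{d(o,p)^2}{2\sigma^2}\Big)\,d\mathrm{vol}(p).$$

It does not depend on the centre $o$. Heuveline, Said and Mostajeran [1] studied $Z_M$ for positive definite matrices and the Siegel domain, letting the rank $N$ grow at fixed **'t Hooft parameter** $t=Ns$. They asked how the partition functions of different symmetric spaces are connected, and proposed the duality between compact and non-compact spaces as a guide. We will determine how far this duality reaches.

Let $M$ be compact and let $M^*$ be its non-compact dual, that is, the simply connected symmetric space with the opposite curvature tensor. They share a Cartan subspace $\mathfrak a$ and positive roots $\alpha$ with multiplicities $m_\alpha$ [19]. Let $\Omega\subset\mathfrak a$ be the Voronoi cell at $0$ of the **unit lattice** $\{\theta\in\mathfrak a:\exp_o\theta=o\}$ of $M$. Put

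$$D(\theta)=\prod_{\alpha>0}|\sin\alpha(\theta)|^{m_\alpha},\qquad \chi(\theta)=(-1)^{\sum_{\alpha>0}m_\alpha\lfloor|\alpha(\theta)|/\pi\rfloor}.$$

**Proposition 1.** *The function $\widehat Z_{M^*}$ extends to an entire function of $s$. For $s>0$,*

$$\frac{\widehat Z_{M^*}(-s)}{\widehat Z_M(s)}=\frac{\int_{\mathfrak a}e^{-|\theta|^2/2s}\chi(\theta)D(\theta)\,d\theta}{\int_{\Omega}e^{-|\theta|^2/2s}D(\theta)\,d\theta}.\tag{1}$$

*Proof.* In exponential coordinates, $\widehat Z_{M^*}(s)$ is the mean of $\prod_\alpha\big(\sinh(\sqrt s\,\alpha(\theta))/(\sqrt s\,\alpha(\theta))\big)^{m_\alpha}$, where $\theta$ is the radial part of a standard Gaussian tangent vector. This product is entire in $s$ and bounded by $e^{C\sqrt{|s|}\,|\theta|}$, so its mean is entire. Replacing $s$ by $-s$ turns $\sinh$ into $\sin$. Polar coordinates on the tangent space contribute a constant times $\prod|\alpha|^{m_\alpha}$, which gives the numerator.

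By Sakai's theorem [20], the geodesic from $o$ with initial vector $\theta\in\mathfrak a$ is minimizing in $M$ up to time $1$ exactly when $\theta\in\Omega$. The same polar coordinates therefore give the denominator, with the same constant. ∎

**Definition 2.** The **duality ratio** $R$ is the quotient (1).

The exponent in $\chi$ is the Morse index of the geodesic. Thus the dual space counts all geodesics of $M$ with signs, whereas the Gaussian distribution on $M$ counts only the shortest ones. In large rank it is not clear that the two counts are close. A typical point is far from $o$, and it is reached by exponentially many geodesics of comparable length.

Our main result, Theorem 4, concerns the ten classical families with fixed multiplicities. It gives an explicit $t_c\asymp\log N$ such that $R\to1$ when $t-t_c\to-\infty$. When $t-t_c\to+\infty$ and $t\le c\sqrt N$, the ratio tends to $0$ or $\infty$, and we compute the exponential rate. Theorem 9 resolves the transition for $\mathrm U(N)$ and evaluates $Z_{\mathrm U(N)}$ for all variances at once.

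The non-compact side has been studied in [1–5]. A duality for $\mathrm U(N)$ and Hermitian positive definite matrices is given in [2, Section V]. The exact identity available for this pair, familiar from Chern–Simons theory [6], involves a theta-function weight on $\mathrm U(N)$ in place of the Gaussian of the distance. The latter is known in lattice gauge theory as Manton's action [7]. Saddle-point calculations [8] found that it has no transition at finite $t$, unlike the Wilson action [9, 10] and the heat kernel on the sphere [11]. At fixed $t$, our result is what one expects from these calculations and the theory of one-cut ensembles [12]. We are not aware of earlier work on the threshold, the rates beyond it, or the transition function.

Several of our tools are borrowed. Lemma 6 adapts the restricted range inequalities of weighted potential theory [13], and is close in spirit to Thoma's isotropic averaging [14]. In Section 4 we test a loop equation against its own error, following Bourgade, Mody and Pain [15], and use Pleijel's inversion formula [16]. The local law of [15] assumes an analytic potential, while we need one at a cusp of the potential. Section 5 rests on the Borodin–Okounkov identity [17, 18].

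## 2 Partition functions at finite $N$ and sums over geodesics

We normalize the metric so that, in orthonormal coordinates on $\mathfrak a=\mathbb R^N$, the positive roots take one of two forms.

1. **Type A.** The roots are $(\theta_i-\theta_j)/2$ for $i<j$, with multiplicity $\beta$. We put $n=N$.
2. **Type BC.** The roots are $(\theta_i\pm\theta_j)/2$, $\theta_i/2$ and $\theta_i$, with multiplicities $\beta$, $m_1$ and $m_2$. We put $n=2N$.

The spaces are listed below, together with a constant $\gamma$ that will appear in Theorem 4. Here $\mathrm{Gr}_N$ is the Grassmannian of unoriented $N$-planes and $\mathrm{Sp}(N)$ is the compact symplectic group of rank $N$.

| $M$ | type | $\beta$ | $m_1$ | $m_2$ | $\gamma$ |
|---|---|---|---|---|---|
| $\mathrm U(N)$ | A | 2 | | | $1/24$ |
| $\mathrm{Gr}_N(\mathbb C^{2N+\nu})$ | BC | 2 | $2\nu$ | 1 | $-1/24$ |
| $\mathrm{SO}(2N+\nu)$, $\nu\le1$ | BC | 2 | $2\nu$ | 0 | $1/48$ |
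| $\mathrm{SO}(4N+2\nu)/\mathrm U(2N+\nu)$, $\nu\le1$ | BC | 4 | $4\nu$ | 1 | $-1/48$ |
| $\mathrm U(2N)/\mathrm{Sp}(N)$ | A | 4 | | | $1/48$ |
| $\mathrm{Gr}_N(\mathbb H^{2N+\nu})$ | BC | 4 | $4\nu$ | 3 | $-1/48$ |
| $\mathrm{Sp}(N)$ | BC | 2 | 0 | 2 | $1/48$ |
| $\mathrm{Sp}(N)/\mathrm U(N)$ | BC | 1 | 0 | 1 | $-1/48$ |
| $\mathrm U(N)/\mathrm O(N)$ | A | 1 | | | $1/48$ |
| $\mathrm{Gr}_N(\mathbb R^{2N+\nu})$ | BC | 1 | $\nu$ | 0 | $-1/48$ |

The duals of the type A spaces are the three cones of positive definite matrices. The dual of $\mathrm{Sp}(N)/\mathrm U(N)$ is the Siegel domain. Throughout, $N\ge2$ and the integer $\nu\ge0$ is fixed. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\nu$. Until Section 5 we assume $s\le1$.

In every row the unit lattice is $2\pi\mathbb Z^N$, so $\Omega=[-\pi,\pi]^N$. Let $\mathbb E$ denote expectation for the probability density proportional to $e^{-|\theta|^2/2s}D(\theta)$ on $\Omega$. Since $D$ is periodic, (1) becomes

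$$R=\mathbb E\,W,\qquad W=\sum_{k\in\mathbb Z^N}\chi(\theta+2\pi k)\,e^{-(|\theta+2\pi k|^2-|\theta|^2)/2s}.\tag{2}$$

We measure positions from the cut locus by setting $u_j=\pi-\theta_j\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $|u|$ for the distance to $0$ in $\mathbb T$. The $u_j$ form a logarithmic gas in the potential

$$V(u)=\frac{(\pi-|u|)^2}{2s}=\frac{\pi^2}{6s}+\frac2s\sum_{k\ge1}\frac{\cos ku}{k^2},\tag{3}$$

which has a cusp at $0$. Let $\epsilon=\operatorname{sign}\gamma$. Let $g=2$ if $\beta=1$, and $g=1$ otherwise. Define

$$w(u)=e^{-2\pi|u|/s},\qquad w_j=w(u_j),\qquad \varphi(u)=\frac1g\log\big(1+\epsilon\,w(u)^g\big).$$

The next proposition removes the cancellations from (2).

**Proposition 3.** *There is a constant $C_0\ge1$ such that*

$$|W-1|\le e^{C_0\sum_jw_j}-1.\tag{4}$$

*Moreover, almost surely,*

$$\Big|W-Ye^{\sum_j\varphi(u_j)}\Big|\le\big((1+Ce^{-2\pi^2/s})^N-1\big)\,e^{\sum_jw_j},\tag{5}$$

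*where $Y>0$ and $\max(Y,Y^{-1})\le2+\sum_{|u_j|\le s}(s/|u_j|)^{1/2}$.*

*Proof.* The two shortest lifts of $\theta_j$ to $\mathbb R$ have absolute values $\pi\mp|u_j|$ and relative weights $1$ and $w_j$. The other lifts have total weight at most $Ce^{-2\pi^2/s}\le Cw_j$. This proves (4). It also bounds $|W-W_0|$ by the right side of (5), where $W_0$ is the sum of the $2^N$ terms that use only the two shortest lifts. We show that $W_0=Ye^{\sum\varphi(u_j)}$.

*Type A, $\beta$ even.* Here $\chi=1$, so $W_0=\prod(1+w_j)$ and $Y=1$.

*Type A, $\beta=1$.* Represent the angles by $0<p_1<\dots<p_N<2\pi$. The two lifts are $p_j$ and $p_j-2\pi$. The ratio of their weights is $v_j=e^{-2\pi(p_j-\pi)/s}$, which decreases with $j$. Suppose the first lift is chosen on a set $S$ of size $l$. The number of pairs of lifts more than $2\pi$ apart is then $\sum_{j\in S}j-l(l+1)/2$. Since $(-1)^{l(l+1)/2}=\operatorname{Re}((1+i)i^l)$, we get

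$$W_0=\frac{\operatorname{Re}\big[(1+i)\prod_j(1+i(-1)^jv_j)\big]}{\prod_j\max(1,v_j)}=\sqrt2\cos\Big(\frac\pi4-\omega\Big)\prod_j(1+w_j^2)^{1/2},$$

where $\omega=\sum_j(-1)^{j-1}\arctan v_j$. This alternating sum lies in $[0,\pi/2]$, so $1\le Y\le\sqrt2$.

*Type BC.* Label the particles so that $|u_1|<\dots<|u_N|$. As $\chi$ is even in each coordinate, we may take the lifts to be $\pi\mp|u_j|$. For $i<j$, the root $(\theta_i+\theta_j)/2$ exceeds $\pi$ exactly when particle $j$ takes its longer lift. The same holds for the root $\theta_j$. These roots stay below $2\pi$, and the others stay below $\pi$ in absolute value. Hence

$$W_0=\prod_j\big(1+(-1)^{\beta(j-1)+m_2}w_j\big).$$

For even $\beta$ the table gives $(-1)^{m_2}=\epsilon$, so $Y=1$. For $\beta=1$, write $1\pm w=(1-w^2)^{1/2}e^{\pm\operatorname{artanh}w}$. Then $\log Y$ is an alternating sum of decreasing terms, and

$$\max(Y,Y^{-1})\le e^{\operatorname{artanh}w_1}=\coth(\pi|u_1|/s)^{1/2}\le(1+s/|u_1|)^{1/2}.\qquad∎$$

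## 3 Partition functions in the large $N$ limit and the range of the duality

The behaviour of $R$ is governed by the **scaling variable**

$$x=\frac{\beta ns}{2}+2\log s.$$

It increases with $s$ and vanishes at a single value of $t=Ns$, namely

$$t_c=\frac{4N}{\beta n}\big(\log N-\log\log N+O(1)\big).$$

In terms of this threshold, $x=\frac{\beta n}{2N}(t-t_c)+2\log(t/t_c)$.

**Theorem 4.** *Let $M$ be a space from the table or its universal cover. There are constants $c,C>0$, depending only on $\nu$, such that:*

1. *If $t\le t_c$, then*
$$|R-1|\le C\exp\big(-c\,e^{-x/2}\big).$$
2. *If $t_c\le t\le c\sqrt N$, then $R>0$ and*
$$|\log R-\gamma x|\le C\sqrt{1+x}.$$

At fixed $t$, the quantity $e^{-x/2}$ is proportional to $N$. Part 1 therefore gives, for every $t>0$,

$$\widehat Z_M(t/N)=\widehat Z_{M^*}(-t/N)\big(1+O(e^{-c_tN})\big),\qquad c_t>0.$$

A Euclidean factor does not change $\widehat Z$. So the theorem includes $\mathrm{SU}(N)$, $\mathrm{SU}(N)/\mathrm{SO}(N)$ and $\mathrm{SU}(2N)/\mathrm{Sp}(N)$, as well as spin groups and oriented Grassmannians.

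**Remark 5.** The first two rows of the table form the complex cycle of Bott periodicity [21]. The other eight form the real cycle, in order. Along each cycle $|\gamma|$ is constant and its sign alternates.

The threshold has a simple heuristic explanation. Put $\delta=e^{-\beta ns/4}$, so that $\delta/s=e^{-x/2}$. The formal solution of the saddle-point equation on the whole circle has density $\frac{2}{\pi\beta s}\log(|1-e^{iu}|/\delta)$. This is negative near $0$ for every $t$, so the master field always has a gap there, of width about $\delta$. But the particle spacing near the gap is about $s$, and the gap ceases to be visible when $\delta=s$.

For the proof we tilt the gas. Let $\mathbb E^\psi$ be the expectation obtained by multiplying its density by $e^{\sum\psi(u_j)}$ and normalizing. Then

$$\log\mathbb E\,e^{\sum_j\psi(u_j)}=\int_0^1\mathbb E^{\lambda\psi}\sum_j\psi(u_j)\,d\lambda.\tag{6}$$

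We call $\psi$ **admissible** if $\psi=\lambda C_0w$, or if $x\ge0$ and $\psi=\lambda\varphi$, with $0\le\lambda\le1$ in both cases. Let $L=\max(\delta,s)\le1$. Let $P_y$ be the Poisson operator $e^{iku}\mapsto e^{-|k|y}e^{iku}$. Its kernel is comparable to $y/(y^2+|u|^2)$ for $y\le2\pi$.

**Lemma 6.** *Let $\psi$ be admissible, $0<y\le L$, and $n_j=\#\{k\ne j:|u_k-u_j|\le y\}$. For every measurable $h\ge0$,*

$$\mathbb E^\psi\sum_jh(u_j)e^{\Phi_j}\le\mathbb E^\psi\sum_j(P_yh)(u_j),\qquad \Phi_j=c\,n_j-\frac{2y}s\log\frac{y+|u_j|}{\delta}-C.$$

*Proof.* Put $\ell_y(u)=\log|1-e^{iu-y}|$, so that $P_y\ell_{y'}=\ell_{y+y'}$. Given the other particles, $u_j$ has density proportional to $e^\Psi$, where

$$\Psi(u)=\sum_pq_p\,\ell_0(u-p)-V(u)+\psi(u).$$

The charges $q_p$ are non-negative and sum to at most $\beta n+C$. They include a charge $\beta$ at each $u_k$ with $k\ne j$. Jensen's inequality gives $e^{P_y\Psi}\le P_ye^\Psi$. Hence

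$$\int h\,e^{P_y\Psi-\Psi}e^\Psi\,du\le\int(P_yh)\,e^\Psi\,du,$$

and it suffices to show that $(P_y\Psi-\Psi)(u_j)\ge\Phi_j$.

First,

$$\ell_y(u)-\ell_0(u)=-\frac y2+\frac12\log\Big(1+\frac{\sinh^2(y/2)}{\sin^2(u/2)}\Big).$$

So the charges contribute at least $c\,n_j-\beta ny/2-C$, and $-\beta ny/2=(2y/s)\log\delta$. Second, (3) gives

$$(P_yV-V)(u)=\frac2s\int_0^y\ell_{y'}(u)\,dy'\le\frac{2y}s\log(y+|u|).$$

Third, $P_y\psi-\psi\ge-C$. This is clear except when $\psi=\lambda\varphi$ and $\epsilon=-1$, since otherwise $|\psi|\le C$. In that case $\psi=\frac\lambda g(\ell_0-\ell_s)+O(1)$ and $y\le s$. The bound follows from $\ell_y-\ell_0\ge-y/2$ and $\ell_{s+y}-\ell_s=O(1)$. ∎

**Proposition 7.** *Let $\psi$ be admissible, and let $\rho$ be the density of $\mathbb E^\psi\sum_j\delta_{u_j}$.*

1. *If $x\le0$, then $\int w\rho\,du\le C\exp(-c\,e^{-x/2})$.*
2. *If $x\ge0$, then $\int(1+|u|/s)^{-2}\rho\,du\le C(1+x)$, and $\rho(u)\le C(1+x)^2/s$ for $|u|\le s$.*

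*Proof.* Put $f(u)=(1+|u|/L)^{-2}$. Let $K=e^{-x/2}$ if $x\le0$, and $K=1+x$ if $x\ge0$. In both cases $K\ge1$ and

$$\frac{2L}s\log\frac{L+|u|}\delta\le2K\,l(u),\qquad l(u)=\log(e+|u|/L).$$

Apply Lemma 6 with $y=L$ and $h=f$. Since $P_Lf\le Cf$ and $e^\Phi\ge\Phi$,

$$\mathbb E^\psi\sum_jf(u_j)(n_j+1)\le CK\,\mathbb E^\psi\sum_jf(u_j)l(u_j).$$

Divide $\mathbb T$ into arcs $I$ with lengths in $[L/2,L]$. Let $N_I$ count the particles in $I$, and let $f_I,l_I$ be the values of $f,l$ at its midpoint. Then

$$\sum_If_I\,\mathbb E^\psi N_I^2\le CK\sum_If_Il_I\,\mathbb E^\psi N_I.$$

As $\sum_If_Il_I^2\le C$, the Cauchy–Schwarz inequality gives $\sum_If_I\mathbb E^\psi N_I^2\le CK^2$. A second application gives

$$\int f\rho\,du\le CK.\tag{7}$$

Suppose $x\le0$, so that $K=\delta/s$. Apply Lemma 6 with $y=\delta/4$ and $h$ the indicator of $\{|u|\le\delta/4\}$. On this set $\Phi_j\ge\frac K2\log2-C$, and everywhere $P_yh\le Cf$. So $\int h\rho\le CK2^{-K/2}$. Off this set, $w\le Ce^{-\pi K/4}f$. Together with (7), these bounds prove part 1.

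Suppose $x\ge0$. The first bound in part 2 is (7). For the second, take $y=s/(1+x)$. Then $\Phi_j\ge-C$ whenever $|u_j|\le s$, so Lemma 6 gives $\rho\le CP_y\rho$ on $\{|u|\le s\}$. For such $u$, the Poisson kernel at $u-v$ is at most $C(1+x)f(v)/s$. Now use (7). ∎

Equation (6) and Proposition 7 give

$$\log\mathbb E\,e^{C_0\sum_jw_j}\le\begin{cases}C\exp(-c\,e^{-x/2}),&x\le0,\\ C(1+x),&x\ge0.\end{cases}\tag{8}$$

Note that $x\le0$ forces $s\le1$. So (4) and (8) prove part 1 of Theorem 4 for the spaces in the table. Part 2 and the universal covers are treated in the next section.

## 4 Partition functions beyond the threshold and the saddle-point equation

To find the slope $\gamma$, we need the particle density at distance about $s$ from the cusp, with its exact constant. We will show that it is given by the signed solution of the saddle-point equation. Fix $\psi=\lambda\varphi$ with $0\le\lambda\le1$, and write $\|X\|=(\mathbb E^\psi|X|^2)^{1/2}$.

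Put $\psi_1=\psi$ if $\epsilon=1$, and $\psi_1=\psi-\frac\lambda g\ell_0$ if $\epsilon=-1$. Then $|\psi_1'(u)|\le C/(s+|u|)$, and $\psi_1'$ has total variation at most $C/s$ on $\mathbb T$. For $\epsilon=1$ this follows by differentiation. For $\epsilon=-1$ one also uses that $1/(e^v-1)-1/v$ is monotone and $O(1/(1+v))$ on $(0,\infty)$. The even potential $Q=V-\psi_1$ therefore satisfies

$$\sup|Q'|+\int_{\mathbb T}|dQ'|\le C/s.\tag{9}$$

The tilted gas has one-particle weight $|\sin(u/2)|^{a_0}|\cos(u/2)|^{a_\pi}e^{-Q(u)}$. The exponents lie in $[0,C]$ and vanish in type A.

Let $\mu=\sum_j\delta_{u_j}$ in type A, and $\mu=\sum_j(\delta_{u_j}+\delta_{-u_j})$ in type BC. Its mass is $n$. For $\operatorname{Im}z>0$ define

$$k_z(v)=i\cot\frac{z-v}2,\qquad G(z)=\int k_z\,d\mu,\qquad G_0(z)=n+\frac{i}{\pi\beta}\int_{\mathbb T}k_zQ'\,dv.$$

The real part of $k_z$ is $2\pi$ times the Poisson kernel, so $\operatorname{Re}G>0$.

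As a function of $e^{iz}$, $G_0$ lies in the Hardy space $H^2$. It equals $n$ at the centre of the disc, and its imaginary part on the boundary is $2Q'/\beta$. Hence $G_0=\int k_z\,d\mu_0$ for the signed measure $d\mu_0=\operatorname{Re}G_0(u)\,du/2\pi$, which has mass $n$. The boundary condition on $\operatorname{Im}G_0$ is the **saddle-point equation** for $\mu_0$. Recovering $G_0^2\in H^1$ from its imaginary part on the boundary gives

$$\frac{i\beta}4(n^2-G_0^2)=\int k_zQ'\,d\mu_0.\tag{10}$$

By (3), $V$ contributes $\frac4{\beta s}\log(1-e^{iz})$ to $G_0$. Using the bound on $\psi_1'$, we obtain for $z=u+iy$ with $0<y\le2\pi$

$$G_0(z)=\frac2{\beta s}\Big(x+2\log\frac{|1-e^{iz}|}s+O\big(1+\log_+(s/y)\big)\Big).\tag{11}$$

Since harmonic conjugation is bounded on $L^2$, we also have

$$\frac{d\mu_0}{du}=\frac1{\pi\beta s}\Big(x+2\log\frac{|1-e^{iu}|}s\Big)+e(u),\qquad\int_{\mathbb T}|e(u)|^2du\le\frac Cs.\tag{12}$$

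**Proposition 8.** *There is a constant $x_0\ge2$ such that, for $x\ge x_0$ and $0\le r\le\pi$,*

$$\|(\mu-\mu_0)([-r,r])\|\le Cx^{1/3}(1+r/s)^{1/2}.$$

*Proof.* Write $\widetilde\mu=\mu-\mu_0$ and $\widetilde G=G-G_0$. Set

$$\eta=sx^{-2/3},\qquad\Lambda(u+iy)=x+\log\Big(1+\frac{|u|+y}s\Big),\qquad B=\sup_{u,\ \eta\le y\le2\pi}(\eta y)^{1/2}\|\widetilde G(u+iy)\|.$$

The number $B$ is finite, and we will show that $B\le C$. For large $x_0$, (11) gives

$$\operatorname{Re}G_0(z)\asymp|G_0(z)|\asymp\frac{\Lambda(z)}s\quad(\eta\le y\le2\pi),\qquad\int_0^\eta|G_0(u+iy)|\,dy\le\frac{C\eta\Lambda(u)}s.\tag{13}$$

*Step 1: the loop equation.* Fix $z=u+iy$ with $\eta\le y\le2\pi$, and write $k=k_z$. We use the identities

$$(k(v)-k(v'))\cot\frac{v-v'}2=i\big(1-k(v)k(v')\big),\qquad k'=\frac i2(1-k^2),\qquad|k'|=\frac{\operatorname{Re}k}{\sinh y}.$$

Let $\xi(v)=k(v)$ in type A, and $\xi(v)=k(v)-k(-v)$ in type BC. Let $\Pi$ be the joint density of the tilted gas, and put

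$$\mathcal L=\sum_j\big(\xi'(u_j)+\xi(u_j)\,\partial_j\log\Pi\big).$$

Symmetrizing the pair interactions gives

$$\mathcal L=\frac{i\beta}4(n^2-G^2)-\int kQ'\,d\mu+\Big(1-\frac\beta2\Big)\int k'\,d\mu+i\sum_{p\in\{0,\pi\}}b_p\big(n-k(p)G\big).$$

Here $b_p=0$ in type A. In type BC, $b_p=a_p/2-\beta/4$, where the second term removes the interaction between $u_j$ and $-u_j$.

Since $|k|\le C/y$ and $n\le C\operatorname{Re}G/y$, the last two terms are $O(|G|/y)$. By (10),

$$\mathcal L=-\frac{i\beta}4\widetilde G\,(G+G_0)-S+O(|G|/y),\qquad S=\int kQ'\,d\widetilde\mu.$$

The density $\Pi$ is absolutely continuous in each variable on $\mathbb T$. Integration by parts therefore gives

$$\mathbb E^\psi\big[\mathcal L\,\overline{\widetilde G}\big]=-\mathbb E^\psi\sum_j\xi(u_j)\,\partial_j\overline G=O\big(\mathbb E^\psi|G|/y^2\big).$$

Multiply by $i$ and take real parts. Using $\operatorname{Re}G>0$ and $|G|\le|G_0|+|\widetilde G|$, we find

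$$\operatorname{Re}G_0\,\|\widetilde G\|^2\le C\big(|G_0|+\|\widetilde G\|\big)\Big(\frac{\|\widetilde G\|}y+\frac1{y^2}\Big)+C\|\widetilde G\|\,\|S\|.$$

By (13), $y\operatorname{Re}G_0\ge cx^{1/3}$. For large $x_0$, the term $C\|\widetilde G\|^2/y$ can be absorbed on the left. Solving the remaining quadratic inequality yields

$$\|\widetilde G(z)\|\le\frac Cy+\frac{Cs}{\Lambda(z)}\|S\|.\tag{14}$$

*Step 2: counting particles in arcs.* Let $a\le b\le a+2\pi$. Almost surely, Cauchy's theorem gives

$$2\pi\mu([a,b])=\operatorname{Re}\int_{a+i\eta}^{b+i\eta}G\,dz+\int_0^\eta\operatorname{Im}\big(G(b+iy)-G(a+iy)\big)\,dy.$$

The same formula holds for $\mu_0$ and $G_0$. We have $\operatorname{Im}k_{a+iy}(v)=\sin(a-v)/(\cosh y-\cos(a-v))$. Treating the cases $|a-v|\le\eta$ and $|a-v|>\eta$ separately, we get

$$\Big|\int_0^\eta\operatorname{Im}k_{a+iy}(v)\,dy-\eta\operatorname{Im}k_{a+i\eta}(v)\Big|\le\frac{C\eta^2}{\eta^2+|a-v|^2}\le C\eta\operatorname{Re}k_{a+i\eta}(v).$$

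So the vertical integral of $\operatorname{Im}G$ at $a$ is $O(\eta|G(a+i\eta)|)$, and its norm is at most $CB+C\eta\Lambda(a)/s$. The same applies at $b$. The vertical integrals of $G_0$ are bounded in (13).

In the horizontal integral of $\widetilde G$, push the contour up to height $\max(\eta,b-a)$. By the definition of $B$, the three resulting segments contribute at most $CB((b-a)/\eta)^{1/2}$ in norm. Thus

$$\|\widetilde\mu([a,b])\|\le CB\Big(1+\frac{b-a}\eta\Big)^{1/2}+\frac{C\eta}s\big(\Lambda(a)+\Lambda(b)\big).\tag{15}$$

*Step 3: closing the estimate.* Return to the point $z=u+iy$ of Step 1. Let $H$ be the primitive of $\widetilde\mu$ that vanishes at $u$. It is periodic, because $\widetilde\mu$ has mass zero. For $r=|v-u|$ we have $\Lambda(v)\le\Lambda(z)+\log(1+r/y)$. So (15) gives

$$\|H(v)\|\le C\,\Theta\,(1+r/y)^{1/2},\qquad\Theta=B(y/\eta)^{1/2}+\eta\Lambda(z)/s.$$

Now $S=-\int H\,d(kQ')$, with $|k(v)|\le C/(y+r)$ and $|k'(v)|\le C/(y+r)^2$. By (9) and Minkowski's inequality, $\|S\|\le C\Theta/(sy)$. Insert this in (14) and multiply by $(\eta y)^{1/2}$. The result is

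$$B\le C+CB/x.$$

Hence $B\le C$ if $x_0$ is large, and the proposition follows from (15). ∎

*Proof of Theorem 4, part 2.* Let $M$ be a space from the table. Assume $x\ge0$ and $Ns^2\le c_1$, where $c_1\le1$ will be chosen small. Then $s\le1$ and $x\le4Ns\le4c_1/s$. We claim that, uniformly in $\lambda\in[0,1]$,

$$\mathbb E^{\lambda\varphi}\sum_j\varphi(u_j)=\gamma x+O(\sqrt{1+x}).\tag{16}$$

For $x\le x_0$, the left side is bounded by Proposition 7. For $x\ge x_0$, put $r_0=s/x^2$ and $\varphi_0(u)=\varphi(\max(|u|,r_0))$. Then $\int|\varphi-\varphi_0|\,du\le Cr_0$. By the density bound in Proposition 7, replacing $\varphi$ by $\varphi_0$ in the sum changes its mean by $O(1)$.

We have $\sum_j\varphi_0(u_j)=\frac Nn\int\varphi_0\,d\mu$ and $|\varphi'(r)|\le Ce^{-r/s}/r$. Proposition 8 gives

$$\Big\|\int\varphi_0\,d\widetilde\mu\Big\|\le\int_{r_0}^\pi|\varphi'(r)|\,\|\widetilde\mu([-r,r])\|\,dr\le Cx^{1/3}\log x.$$

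Next, integrate $\varphi_0$ against (12). The logarithm contributes $O(1)$. So does $e$, because $\int\varphi_0^2\,du\le Cs$. In the main term we restore $\varphi$ and extend the integral to $\mathbb R$, at a cost of $O(xr_0/s+xe^{-2\pi^2/s})=O(1)$. Therefore

$$\frac Nn\int\varphi_0\,d\mu_0=\frac{N\,x}{n\pi^2\beta g^2}\int_0^\infty\log(1+\epsilon e^{-v})\,dv+O(1).$$

The last integral equals $\pi^2/12$ for $\epsilon=1$ and $-\pi^2/6$ for $\epsilon=-1$. In each row of the table, the coefficient of $x$ is $\gamma$. This proves (16).

Put $R_0=\mathbb E\big[Ye^{\sum\varphi(u_j)}\big]=\mathbb E\big[e^{\sum\varphi(u_j)}\big]\,\mathbb E^\varphi Y$. Propositions 3 and 7 give $\mathbb E^\varphi Y^{\pm1}\le C(1+x)^2$. Since $\mathbb E^\varphi Y\ge1/\mathbb E^\varphi Y^{-1}$, we have $\log\mathbb E^\varphi Y=O(\log(2+x))$. By (6) and (16),

$$\log R_0=\gamma x+O(\sqrt{1+x}).$$

Finally, (5) and (8) give

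$$|R/R_0-1|\le CNe^{-2\pi^2/s}e^{Cx}\le Cc_1s^{-2}e^{-(2\pi^2-4Cc_1)/s}.$$

This is at most $1/2$ for small $c_1$, which proves part 2 for $M$. ∎

*Proof of Theorem 4 for universal covers.* The universal cover $\widetilde M$ is a product of a compact symmetric space and a Euclidean space, so Proposition 1 applies to it. It has the same dual as $M$. Its unit lattice lies in $2\pi\mathbb Z^N$ and contains every $2\pi(e_i-e_j)$ [19, Chapter VII, §8].

Fix a generic $\theta\in[-\pi,\pi]^N$. The Voronoi cell of $\widetilde M$ contains $\theta$. For each integer $l$, it contains at most one point $\theta+2\pi k$ with $\sum k_j=l$, necessarily the shortest one. For $l>0$, convexity shows that this point exceeds $|\theta|^2/2s$ in energy by the sum of the $l$ smallest of the non-negative increments

$$\frac{(\theta_j+2\pi m)^2-(\theta_j+2\pi(m-1))^2}{2s}\ \ge\ \frac{2\pi|u_j|+4\pi^2(m-1)}s,\qquad 1\le j\le N,\ m\ge1.$$

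Keep only the $l$-th smallest increment and sum the weights over $l$. The case $l<0$ is symmetric. We obtain

$$1\le Z_{\widetilde M}/Z_M\le1+C\,\mathbb E\sum_jw_j.$$

By Proposition 7, this factor is absorbed by the error terms in both parts of the theorem. ∎

## 5 The transition for the unitary group

For $M=\mathrm U(N)$ we have $x=t+2\log s$. Define

$$A(\xi)=\frac1\pi\int_0^\infty e^{-r\xi}\Big(\frac er\Big)^{2r}\sin(\pi r)\,dr.$$

Then $|A(\xi)|\le\bar A(\xi):=\int_0^\infty re^{-r\xi}(e/r)^{2r}dr$. The function $\bar A$ is finite and decreasing on $\mathbb R$, and $\bar A(\xi)\le e^2/\xi^2$ for $\xi>0$. So the operator $\mathcal A_x$ on $L^2(0,\infty)$ with kernel $A(x+p+q)$ is Hilbert–Schmidt. We call

$$F(x)=\det(1-\mathcal A_x^2)$$

the **transition function**. It tends to $1$ as $x\to+\infty$. With the Airy function in place of $A$, it would be the Tracy–Widom distribution, which governs the Gross–Witten transition [10].

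**Theorem 9.** *The function $F$ is positive. For $M=\mathrm U(N)$, as $N\to\infty$ with $x$ fixed,*

$$R\longrightarrow\frac{\exp\big(x/24+\zeta'(-1)-e^{-x}\big)}{F(x)}.\tag{17}$$

*Moreover, as $N\to\infty$, uniformly in $\sigma\in(0,\infty)$,*

$$\log\frac{Z_{\mathrm U(N)}(\sigma)}{\operatorname{vol}\mathrm U(N)}=-\frac{\pi^2N}{6s}+\frac{\zeta(3)-\operatorname{Li}_3(e^{-t})}{s^2}-\frac{\log(1-e^{-t})}{12}+e^{-x}+\log F(x)+o(1).\tag{18}$$

*Proof.* Let $T_N(f)$ be the $N\times N$ Toeplitz determinant with symbol $f$. By Heine's identity and (2),

$$\frac{Z_{\mathrm U(N)}}{\operatorname{vol}\mathrm U(N)}=T_N(e^{-V}),\qquad R=\frac{T_N(\vartheta)}{T_N(e^{-V})},\qquad\vartheta(\theta)=\sum_{k\in\mathbb Z}e^{-(\theta+2\pi k)^2/2s}.$$

*Step 1: the numerator.* The Fourier coefficients of $\vartheta$ are $\sqrt{s/2\pi}\,e^{-sk^2/2}$. So $T_N(\vartheta)$ is a Vandermonde determinant, with the known value

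$$T_N(\vartheta)=(s/2\pi)^{N/2}\prod_{k=1}^{N-1}(1-e^{-ks})^{N-k}.$$

We use three expansions for $s\le1$:

$$\sum_{k\ge1}\log(1-e^{-ks})=-\frac{\pi^2}{6s}+\frac12\log\frac{2\pi}s+\frac s{24}+O(e^{-4\pi^2/s}),$$

$$-\sum_{k\ge1}k\log(1-e^{-ks})=\frac{\zeta(3)}{s^2}+\frac{\log s}{12}+\zeta'(-1)+O(s^2),$$

$$\sum_{k>N}(k-N)\log(1-e^{-ks})=-\sum_{m\ge1}\frac{e^{-mt}}{4m\sinh^2(ms/2)}=-\frac{\operatorname{Li}_3(e^{-t})}{s^2}-\frac{\log(1-e^{-t})}{12}+O(N^{-2}).$$

The first is the modular transformation of Dedekind's eta function. The second is Wright's expansion of the MacMahon function [22]. The third follows from $1/(4\sinh^2(v/2))=v^{-2}-1/12+O(v^2)$, valid for all $v>0$.

Let $\mathcal P$ be the sum of the first three terms on the right of (18). If $x$ is bounded above, then $s=O(N^{-1}\log N)$, and the expansions give

$$\log T_N(\vartheta)=\mathcal P+x/24+\zeta'(-1)+o(1).\tag{19}$$

*Step 2: the denominator.* We use the Borodin–Okounkov identity in the following form [17, 18]. Let $V=\sum V_ke^{iku}$ be real and even, with $\sum|V_k|+\sum|k|V_k^2<\infty$. Then

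$$T_N(e^{-V})=\exp\Big(-NV_0+\sum_{k\ge1}kV_k^2\Big)\det(1-\mathcal H^2),\qquad\mathcal H=(b_{N+i+j+1})_{i,j\ge0},$$

where $b_m$ are the Fourier coefficients of $b(\tau)=\exp\sum_{k\ge1}V_k(\tau^k-\tau^{-k})$ on $|\tau|=1$. For the potential (3), and any $s>0$, this reads

$$T_N(e^{-V})=e^{-\pi^2N/6s+\zeta(3)/s^2}\det(1-\mathcal H^2),\qquad b(\tau)=\exp\frac{\operatorname{Li}_2(\tau)-\operatorname{Li}_2(1/\tau)}s.\tag{20}$$

The inversion formula $\operatorname{Li}_2(\tau)+\operatorname{Li}_2(1/\tau)=-\pi^2/6-\frac12\log^2(-\tau)$ shows that $b$ is analytic and bounded on $\{|\tau|>1\}\setminus(1,\infty)$. It also gives the boundary values

$$b(e^y\pm i0)=\exp\Big(-\frac2s\int_0^y\log\big(2\sinh(v/2)\big)\,dv\pm\frac{i\pi y}s\Big).$$

For $m\ge1$, deform the contour defining $b_m$ onto the cut and put $y=sr$. We find $b_m=sA_s(ms+2\log s)$, where

$$A_s(\xi)=\frac1\pi\int_0^\infty e^{-r\xi}\Big(\frac er\Big)^{2r}\exp\Big(-2\int_0^r\log\frac{\sinh(sv/2)}{sv/2}\,dv\Big)\sin(\pi r)\,dr.$$

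Thus $|A_s|\le\bar A$ for every $s>0$, and $A_s\to A$ locally uniformly as $s\to0$.

Identify sequences with step functions of step $s$ in $L^2(0,\infty)$. Then $\mathcal H$ has kernel $A_s\big(x+s(\lfloor p/s\rfloor+\lfloor q/s\rfloor+1)\big)$. For $s\le1$ this is dominated by $\bar A(x+p+q-1)$, which is square integrable. Suppose $N\to\infty$ and $x\to x_\infty\in\mathbb R$. Then $s\to0$, so $\mathcal H\to\mathcal A_{x_\infty}$ in Hilbert–Schmidt norm, and

$$\det(1-\mathcal H^2)\longrightarrow F(x_\infty).\tag{21}$$

For $x>0$ and any $s>0$, we also have

$$\|\mathcal H\|_{\mathrm{HS}}^2\le e^4\sum_{l\ge1}\frac{l\,s^2}{(x+ls)^4}\le\frac{e^4}{2x^2}.\tag{22}$$

*Step 3: the three regimes.* It suffices to prove (18) along sequences with $N\to\infty$ and $x\to x_\infty\in[-\infty,\infty]$.

If $x_\infty$ is finite, then $t\to\infty$ and $\operatorname{Li}_3(e^{-t})/s^2=e^{-x}+o(1)$. By (19) and (20),

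$$R\,\det(1-\mathcal H^2)\longrightarrow\exp\big(x_\infty/24+\zeta'(-1)-e^{-x_\infty}\big).$$

The ratio $R$ is positive, and it is bounded by Theorem 4. So (21) forces $F(x_\infty)>0$, and both (17) and (18) follow. Combining (17) with part 1 of Theorem 4, we also obtain

$$\log F(x)=-e^{-x}+\frac x{24}+\zeta'(-1)+O\big(\exp(-c\,e^{-x/2})\big)\qquad(x\to-\infty).\tag{23}$$

If $x_\infty=-\infty$, then $R\to1$ by Theorem 4, and (18) follows from (19) and (23).

If $x_\infty=+\infty$, then $t\to\infty$, $F(x)\to1$ and $\operatorname{Li}_3(e^{-t})/s^2\le\zeta(3)e^{-x}\to0$. Now (18) follows from (20) and (22). ∎

Several cases remain open. We have identified the transition function only for $\mathrm U(N)$, although Theorem 4 locates the transition in all ten families. Part 2 of that theorem stops at $t=c\sqrt N$, because Proposition 3 keeps only two lifts of each angle. Finally, our constants depend on $\nu$, so we do not cover Grassmannians in which $\nu$ grows with $N$.

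## References

1. Heuveline, S., Said, S., Mostajeran, C.: Gaussian distributions on Riemannian symmetric spaces in the large $N$ limit. arXiv:2102.07556 (2021)
2. Heuveline, S., Said, S., Mostajeran, C.: Gaussian distributions on Riemannian symmetric spaces, random matrices, and planar Feynman diagrams. arXiv:2106.08953 (2021)
3. Said, S., Heuveline, S., Mostajeran, C.: Riemannian statistics meets random matrix theory: towards learning from high-dimensional covariance matrices. arXiv:2203.00204 (2022)
4. Santilli, L., Tierz, M.: Riemannian Gaussian distributions, random matrix ensembles and diffusion kernels. Nucl. Phys. B 973 (2021)
5. Forrester, P.J.: Global and local scaling limits for the $\beta=2$ Stieltjes–Wigert random matrix ensemble. arXiv:2011.11783 (2020)
6. Dolivet, Y., Tierz, M.: Chern–Simons matrix models and Stieltjes–Wigert polynomials. arXiv:hep-th/0609167 (2006)
7. Manton, N.S.: An alternative action for lattice gauge theories. Phys. Lett. B 96 (1980)
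8. Lang, C.B., Salomonson, P., Skagerstam, B.S.: A study of exactly solvable lattice gauge theories in two space-time dimensions. Nucl. Phys. B 190 (1981)
9. Gross, D.J., Witten, E.: Possible third-order phase transition in the large-$N$ lattice gauge theory. Phys. Rev. D 21 (1980)
10. Baik, J., Deift, P., Johansson, K.: On the distribution of the length of the longest increasing subsequence of random permutations. J. Amer. Math. Soc. 12 (1999)
11. Lévy, T., Maïda, M.: On the Douglas–Kazakov phase transition. ESAIM Proc. Surveys 51 (2015)
12. Borot, G., Guionnet, A.: Asymptotic expansion of $\beta$ matrix models in the one-cut regime. Comm. Math. Phys. 317 (2013)
13. Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer (1997)
14. Thoma, E.: Overcrowding and separation estimates for the Coulomb gas. Comm. Pure Appl. Math. 77 (2024)
15. Bourgade, P., Mody, K., Pain, M.: Optimal local law and central limit theorem for $\beta$-ensembles. arXiv:2103.06841 (2021)
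16. Pleijel, Å.: On a theorem by P. Malliavin. Israel J. Math. 1 (1963)
17. Borodin, A., Okounkov, A.: A Fredholm determinant formula for Toeplitz determinants. Integral Equations Operator Theory 37 (2000)
18. Basor, E.L., Widom, H.: On a Toeplitz determinant identity of Borodin and Okounkov. Integral Equations Operator Theory 37 (2000)
19. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press (1978)
20. Sakai, T.: On cut loci of compact symmetric spaces. Hokkaido Math. J. 6 (1977)
21. Bott, R.: The stable homotopy of the classical groups. Ann. of Math. 70 (1959)
22. Wright, E.M.: Asymptotic partition formulae I. Plane partitions. Quart. J. Math. 2 (1931)
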